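\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Led}{L^{\mathrm{ed}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ed}{ed}
\DeclareMathOperator{\lcs}{lcs}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\affdim}{affdim}
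\DeclareMathOperator{\CCdim}{CCdim}
\DeclareMathOperator{\Var}{Var}

\title{Exact and Approximate Convex Calibration Dimension\\
Lower Bounds for the Edit Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edit distance is the loss behind the word and character error rates of
sequence prediction.  For strings of length at most $n$ over $q$ letters, it
has a convex calibrated surrogate with one coordinate per string.  We show
that no convex surrogate of polynomial dimension is calibrated for it, even
approximately.  Exact calibration needs at least $2^{\lceil n/3\rceil}-1$
coordinates for every $q\ge2$.  As $n$ and $q$ grow, the convex calibration
dimension is $q^{(1-o(1))n}$, so the trivial surrogate has the optimal exponent.

Such a bound could be caused by very small differences in risk.  For the
Jaccard loss, it disappears once any fixed regret is tolerated.  Our main
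result is that the edit distance remains hard at a constant error rate.  For
large $n$, every convex surrogate with regret floor $n/5000$ has dimension at
least
\[
  \exp\bigl(n^{1/(500\ln\ln n)}\bigr),
\]
already on binary strings.  When $q\ge\sqrt n$, the same bound holds at regret
floor $n/20$.  The proof builds strings whose alignments run a sum-check
protocol, with each message encoded as a short shift.  No smoothness,
boundedness or efficiency is assumed of the surrogate or its link.
\end{abstract}

\noindent\textbf{Keywords:} sequence prediction $\cdot$ edit distance $\cdot$
convex calibration dimension $\cdot$ approximate consistency

\section{Introduction}

In sequence prediction, the true output and the predicted output are strings
over a finite alphabet.  Their edit distance is the least number of
insertions, deletions and substitutions that turn one into the other.  It is
the usual evaluation loss in speech and handwriting recognition, and the
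Bayes-optimal prediction is a median string of the conditional distribution
\citep{goel2000mbr}.  Training usually minimizes a surrogate instead.  A model
outputs a vector in $\R^d$, the vector is scored by a loss, and a link decodes
it into a string.  Conditional random fields, structured hinge losses and
regression on substring counts are convex examples with $d$ polynomial in the
length.

The least $d$ at which a convex surrogate can be consistent is the convex
calibration dimension \citep{ramaswamy2016ccdim}.  For many losses it is far
smaller than the output space.  On $s$ labels it is at most $s$ for the Hamming
loss and $\Theta(s^2)$ for the $F_1$ loss
\citep{ramaswamy2016ccdim,zhang2020convex,zhang2026f1}.  For the Jaccard loss
it is exponential, but $O(s/\varepsilon^2)$ coordinates suffice if regret
$\varepsilon$ is tolerated \citep{zhang2026jaccard}.  All of these losses
compare outputs in fixed coordinates, whereas the edit distance minimizes over
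alignments.  We ask whether either form of compression survives:
\begin{enumerate}
  \item Does the edit distance have a convex calibrated surrogate of
        polynomial dimension?
  \item If not, does polynomial dimension suffice to come within
        $\varepsilon n$ edits of the Bayes risk, for every fixed
        $\varepsilon>0$?
\end{enumerate}

Both answers are negative.  Neither follows from a rank computation.  On a
one-letter alphabet the edit distance is the absolute-error loss, which has
full rank and a one-dimensional calibrated surrogate.  Moreover, the link may
return any string, so a lower bound has to control all candidate medians,
including those outside the construction.

For the first question, we give a distribution whose medians form an explicit
product set.  We then add outcomes that keep all of these medians tied and
have a high-rank matrix of distances to them.  For the second, we encode
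vectors $a,b$ and scalars $c,e$ over a finite field as an outcome depending on
$(a,c)$ and a prediction depending on $(b,e)$.  The two strings align unusually
well when $c=e+\ip ab$.  If the outcome obeys a hidden affine relation of this
form, knowing the relation saves $\Omega(n)$ edits.  A low-dimensional convex
surrogate cannot detect most such relations.

\paragraph{Contributions.}
Let $\Led$ be the edit-distance loss on strings of length at most $n$ over
$q\ge2$ letters.  We prove that $\ln\CCdim(\Led)=\Theta(n\ln q)$, that
\[
  2^{\lceil n/3\rceil}-1\le\CCdim(\Led)<2q^n,
  \qquad\text{and that}\qquad
  \CCdim(\Led)=q^{(1-o(1))n}\quad\text{as }\min\{n,q\}\to\infty .
\]
Writing $\CCdim_\rho$ for the least dimension at regret floor $\rho$, we prove
for large $n$ that
\[
  \CCdim_{\rho}(\Led)\ge\exp\bigl(n^{1/(500\ln\ln n)}\bigr),
\]
where $\rho=n/5000$ for every $q\ge2$, and $\rho=n/20$ for $q\ge\sqrt n$.  This
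exceeds every quasi-polynomial in $n$.  We know of no earlier superpolynomial
lower bound on the calibration dimension of the edit distance, exact or
approximate.  The second bound also applies to inner-product embeddings of
strings, and it implies that estimating edit distance to within a small
constant fraction of $n$ takes $n^{\Omega(1/\ln\ln n)}$ bits of communication.

\section{Setup and background}

Let $\Sigma$ be an alphabet of $q\ge2$ letters, two of which are called $0$ and
$1$.  Let $\cY$ be the set of strings over $\Sigma$ of length at most $n$.  A
true string is an \emph{outcome}, and a predicted string is a \emph{report}.
Both range over $\cY$.  We write $[m]=\{1,\ldots,m\}$, $t_+=\max\{t,0\}$, and
$\mathrm e$ for the base of the natural logarithm.

An \emph{alignment} of $x$ with $z$ writes the strings in two rows, with gaps,
so that no column has two gaps.  A column with two equal letters is a
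\emph{match} and is free.  Every other column costs one.  A column with a gap
in the row of $x$ is an \emph{insertion}.  The edit distance is the least total
cost, so
\begin{equation}\label{eq:ed}
  \ed(x,z)=|x|-\max_{\text{alignments}}
  \bigl(\#\text{matches}-\#\text{insertions}\bigr).
\end{equation}
It is a metric, and $\Led(x,z):=\ed(x,z)$ lies in $[0,n]$.  An \emph{increasing
matching} is a list of pairs of positions that is strictly increasing in both
coordinates.  The length of a longest common subsequence is $\lcs(x,z)$.  By
\eqref{eq:ed}, $\ed(x,z)\ge|x|-\lcs(x,z)$.

Let $L:\cY\times\cY\to\R_+$ be any loss.  For a distribution $p$ on a finite
set, $p[f]$ denotes the expectation of $f$.  The regret of a report is
\[
  \reg(p,z)=p[L(\cdot,z)]-\min_{z'\in\cY}p[L(\cdot,z')],
\]
and $z$ is \emph{Bayes optimal} if its regret is zero.  We often index outcomes
as $(x_\omega)_{\omega\in\Omega}$, with repetitions allowed.  A distribution on
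$\Omega$ then induces one on $\cY$.  For a matrix $M$, $\affdim(M)$ is the
dimension of the span of the differences of its columns.

A convex surrogate of dimension $d$ consists of a nonempty convex set
$\mathcal C\subseteq\R^d$, convex functions $\psi(x,\cdot):\mathcal C\to\R_+$
for $x\in\cY$, and an arbitrary link $\pred:\mathcal C\to\cY$.  For $\rho\ge0$,
it is \emph{$\rho$-calibrated} for $L$ if every distribution $p$ on $\cY$
satisfies
\begin{equation}\label{eq:calibration}
  \inf_{u\in\mathcal C:\ \reg(p,\pred(u))>\rho}p[\psi(\cdot,u)]
  >\inf_{u\in\mathcal C}p[\psi(\cdot,u)].
\end{equation}
Let $\CCdim_\rho(L)$ be the least dimension of such a surrogate.  Then
$\CCdim=\CCdim_0$ is the convex calibration dimension of
\citet{ramaswamy2016ccdim}.  We call $\rho$ the \emph{regret floor}.  If
vanishing surrogate regret implies limiting target regret at most $\rho$ for
every data distribution, then \eqref{eq:calibration} holds, as one sees by
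taking a single input.  Our lower bounds therefore apply to every surrogate
that is consistent in this sense.  In the other direction, least-squares
estimation of $p$ gives
\begin{equation}\label{eq:upper}
  \CCdim_\rho(L)\le\CCdim(L)\le|\cY|-1<2q^n .
\end{equation}

\section{Related work}

\paragraph{Surrogates for sequence prediction.}
General consistent surrogates for structured losses were developed by
\citet{ciliberto2016consistent}, \citet{osokin2017structured} and
\citet{mao2023structured}.  They score every output or use a factorization of
the loss.  \citet{cortes2018efficient} gave gradient algorithms for surrogates
that involve the edit distance.  \citet{struminsky2018quantifying} and
\citet{nueve2024trading} studied what can be guaranteed when a surrogate is
too small to be fully consistent.  Computing a median string is NP-hard
\citep{higuera2000median}.  This does not bound the dimension, since the link
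in \eqref{eq:calibration} need not be efficient.

\paragraph{Lower bounds on prediction dimension.}
The standard tools are the feasible-subspace bound of
\citet{ramaswamy2016ccdim} and the flats of \citet{finocchiaro2021lower}.
Lemma~\ref{lem:flat} is a version of their argument that allows a regret floor.
\citet{zhang2026f1,zhang2026jaccard} obtained the bounds for $F_1$ and Jaccard
by tying many reports and computing the affine dimension of their loss columns
on the support.  We use that technique in Lemma~\ref{lem:ties}.  It gives no
control at a prescribed positive floor.  There we use an averaging argument of
the kind used for statistical queries, which \citet{feldman2017sq} applied to
convex relaxations under quantitative regularity conditions.

\paragraph{Encodings into edit distance.}
Our large-alphabet construction for exact calibration uses strings with few
self-matches, due to \citet{haeupler2021sync}.
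\citet{bhattacharya2025isometric} used such strings to embed the Hamming metric
isometrically into the edit metric.  Our approximate construction uses the
sum-check protocol of \citet{lund1992algebraic}, which
\citet{aaronson2009algebrization} brought to two-party inner products.  Proof
systems were turned into string gadgets by \citet{abboud2017distributed} and
\citet{chen2019fine}.  In those gadgets the prover selects one of several
substrings and the rest go unused, so the gap shrinks relative to the length.
We encode messages as shifts in order to keep almost the whole string in use.
Recursive shifts appear in the query lower bound of
\citet{andoni2010polylog}, which also has the form $n^{\Omega(1/\ln\ln n)}$.
For communication, the earlier lower bounds that we know for constant-factor
approximation are at most logarithmic
\citep{andoni2010hardness,andoni2010poincare}, although they allow larger
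approximation factors than ours.

\section{Exponential dimension for exact calibration}\label{sec:exact}

The first lemma is the only place where convexity of the surrogate is used.

\begin{lemma}[One report serves a whole flat]\label{lem:flat}
Suppose $L$ has a $\rho$-calibrated convex surrogate of dimension $d$.  Let
$(x_\omega)_{\omega\in\Omega}$ be a finite family of outcomes, and let $\mu$
have full support on $\Omega$.  Then there are a map $g:\Omega\to\R^d$ with
$\mu[g]=0$ and a report $z$ such that $\reg(p,z)\le\rho$ for every distribution
$p$ on $\Omega$ with $p[g]=0$.
\end{lemma}

\begin{lemma}[Tied columns]\label{lem:ties}
Let $Z$ be the set of Bayes-optimal reports of some distribution.  Let
$(x_a)_{a\in\cA}$ be a finite family of outcomes such that all columns of
$M=(L(x_a,z))_{a\in\cA,\,z\in Z}$ have the same sum.  Then
$\CCdim(L)\ge\affdim(M)$.
\end{lemma}

\noindent Appendix~\ref{app:general} proves both lemmas.  The next one supplies
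the set $Z$.

\begin{lemma}[A product set of medians]\label{lem:medians}
Let $V\ge2$, $m\le n$ and $P\subseteq[m]$, and let $\Sigma_0,\ldots,\Sigma_V$ be
disjoint subsets of $\Sigma$.  Suppose $w^1,\ldots,w^V\in\Sigma^m$ agree on
$P$, where their letters lie in $\Sigma_0$, and that the other letters of $w^v$
lie in $\Sigma_v$.  Under the uniform distribution on these strings, the
Bayes-optimal reports for $\Led$ are exactly
\[
  Z=\bigl\{z\in\Sigma^m: z_i\in\{w^1_i,\ldots,w^V_i\}\text{ for all }i\bigr\}.
\]
\end{lemma}

\noindent See Appendix~\ref{app:medians} for the proof.

\begin{theorem}[Exact calibration]\label{thm:exact}
For all $n\ge1$ and $q\ge2$,
\begin{equation}\label{eq:binary-exact}
  \CCdim(\Led)\ge2^{\lceil n/3\rceil}-1 .
\end{equation}
If $B\ge3$ is an integer, $K=2^{14}B^3$, $n\ge2B$ and $q\ge3K$, then also
\begin{equation}\label{eq:large-exact}
  \CCdim(\Led)\ge\bigl(\lfloor q/K\rfloor-2\bigr)^{(B-2)\lfloor n/B\rfloor}.
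\end{equation}
\end{theorem}

\noindent\emph{Proof sketch.}
The medians of $0^m$ and $1^m$ are all of $\{0,1\}^m$.  For each
$a\in\{0,1\}^m$, some string of length $3m-2$ contains every such median as a
subsequence except $a$.  The resulting distance matrix is a constant plus the
identity.  For large alphabets, we label positions by a string with few
self-matches and fix every $B$th letter.  The added outcomes are medians
displaced by one position, with the fixed letters doubled.  Agreements with a
report can then be collected only after paying for one insertion.  The saving
is $(t-1)_+$ for $t$ agreements, and this matrix has large rank.
Appendix~\ref{app:exact} contains the complete argument.

\begin{corollary}[The exponent]\label{cor:exponent}
Uniformly over $q\ge2$ and $n\ge6$, $\ln\CCdim(\Led)=\Theta(n\ln q)$.  For every
$\eta>0$, one has $q^{(1-\eta)n}\le\CCdim(\Led)<2q^n$ once $\min\{n,q\}$ is
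large enough.
\end{corollary}

\noindent Appendix~\ref{app:exponent} derives this from Theorem~\ref{thm:exact}.

\section{A superpolynomial lower bound at linear regret}\label{sec:approx}

We now allow a regret floor proportional to $n$.  The argument has three parts.
A general lemma reduces the problem to planting a good report in a distribution
that is hard to detect.  A recursive construction then expresses long inner
products through alignments.  Finally, a local encoding turns this construction
into a gap in Bayes risk.

\begin{lemma}[Planted reports]\label{lem:planted}
Let $L$ take values in $[0,\Lambda]$, with $\Lambda>0$.  Let
$(x_\omega)_{\omega\in\Omega}$ be a finite family of outcomes, and let $\mu$
have full support on $\Omega$.  Let $(\nu,y)$ be a finitely supported random
pair consisting of a distribution on $\Omega$ and a report.  Suppose that, for
some $\Gamma,\gamma>0$ and $\rho\ge0$,
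\begin{gather}
  \E\,\nu[f]=\mu[f]
  \quad\text{and}\quad
  \Var(\nu[f])\le\mu[f^2]/\Gamma
  \qquad\text{for all }f:\Omega\to\R,\label{eq:hidden}\\
  \min_{z\in\cY}\mu[L(\cdot,z)]-\E\,\nu[L(\cdot,y)]\ge\rho+\gamma\Lambda .
  \label{eq:gap}
\end{gather}
Then $\CCdim_\rho(L)\ge\gamma\,\Gamma^{1/3}/8$.
\end{lemma}

\noindent Appendix~\ref{app:planted} contains the proof.

\begin{lemma}[Inner products as alignments]\label{lem:strings}
Let $h$ be a sufficiently large integer, let $Q\in[8h,16h]$ be prime, and put
$\F=\mathbb Z/Q\mathbb Z$ and $k=2^{h-1}$.  Call the elements of
$\Pi=\F^{h-1}\times2^{\F}$ tags.  There are an integer $N$ with
$2Q|\Pi|\le N\le h^{140h}$, functions $\alpha_a:\Pi\to\{0,1\}$, and strings
\[
  X(a,c)\in(\Pi\times\{0,1\}\times\F)^N,
  \qquad
  Y(b,e)\in(\Pi\times\F\times\F)^N
  \qquad(a,b\in\F^k,\ c,e\in\F)
\]
with the following properties.
\begin{enumerate}
  \item[(i)] Every letter of $X(a,c)$ has the form $(\pi,\alpha_a(\pi),v)$, and
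  all tags occur equally often.  If the last coordinate of $\pi$ is the set $S$
  and $a$ is uniform, then $\Pr(\alpha_a(\pi)=1)=|S|/Q$.
  \item[(ii)] If $c=e+\ip ab$, then $X(a,c)$ and $Y(b,e)$ have an increasing
  matching of size at least $(1-10^{-5})N$ in which every pair of letters has
  the form $(\pi,\alpha,v+\alpha\beta)$, $(\pi,\beta,v)$.
  \item[(iii)] If $c\ne c'$, then $\lcs(X(a,c),X(a,c'))\le3N/4$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof sketch.}
One round of sum-check replaces a claim about $\ip ab$ by claims about vectors
of half the length, one for each challenge.  The new claims are the values of a
quadratic polynomial sent by the prover.  Each of our strings lists polynomials
in the order of a counter, so that shifting one list against the other adds a
fixed polynomial almost everywhere.  An alignment therefore sends a message by
choosing a shift.  A round wastes an $O(1/h)$ fraction of the string and
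multiplies its length by a polynomial in $h$.  Changing the shift wastes a
whole list entry, so the message cannot profitably depend on the challenge.  A
last round reduces the dependence on $a$ to one bit per letter.
Appendix~\ref{app:strings} gives the details.

\begin{theorem}[Approximate calibration]\label{thm:approx}
There is an absolute constant $n_0$ such that, for all $n\ge n_0$,
\begin{equation}\label{eq:main}
  \CCdim_\rho(\Led)\ge\exp\bigl(n^{1/(500\ln\ln n)}\bigr)
\end{equation}
in each of the following cases: \textup{(a)} $q\ge2$ and $\rho=n/5000$;
\textup{(b)} $q\ge\sqrt n$ and $\rho=n/20$.
\end{theorem}

\noindent\emph{Proof sketch.}
Give each letter two slots.  The report writes $v$ in slot $0$ and $v+\beta$ in
slot $1$.  The outcome writes its value in slot $\alpha$ and a filler in the
other slot.  In the binary case, the fillers are either all zeros or all ones.
When $c=e+\ip ab$, the report lies almost on a shortest path between the two
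filled outcomes.  When $c$ is uniform, we instead pair the zero-filled outcome
for $c$ with the one-filled outcome for $c+1$.  By property~(iii), these are
farther apart by $\Omega(n)$.  The triangle inequality then bounds the risk of
every report.  This gives \eqref{eq:gap}, and pairwise independence of affine
maps gives \eqref{eq:hidden} with $\Gamma=Q^k$.  In case~(b), a second-moment
bound replaces the triangle inequality.  Appendix~\ref{app:approx} contains the
complete argument.

\medskip
Since the Bayes risk is at most $n$, case~(a) also covers surrogates that
promise a factor $1+1/5000$ of the Bayes risk.  The theorem has two
consequences that do not mention surrogates.

\begin{corollary}[Embeddings and communication]\label{cor:embed}
Let $q=2$ and $n\ge n_0$.  If $f,g:\cY\to\R^d$ satisfy
$|\ip{f(x)}{g(z)}-\ed(x,z)|\le n/10^4$ for all $x,z$, then $d$ is at least the
right-hand side of \eqref{eq:main}.  A public-coin protocol between a holder of
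$x$ and a holder of $z$ that outputs an integer within $n/40000$ of $\ed(x,z)$,
with probability at least $2/3$, uses $n^{\Omega(1/\ln\ln n)}$ bits.
\end{corollary}

\begin{remark}[ROUGE-L]\label{rem:rouge}
The balanced ROUGE-L score $2\lcs(x,z)/(|x|+|z|)$ of \citet{lin2004rouge} is an
ordered analogue of $F_1$.  Take it to be $1$ on two empty strings.  For large
$n$ and $q\ge\sqrt n$, the bound \eqref{eq:main} holds for one minus this score,
with $\rho=1/20$.
\end{remark}

\noindent Both statements are proved in Appendix~\ref{app:consequences}.

\section{Conclusion}

Convex surrogates cannot compress the edit distance to polynomial dimension.
Exact calibration takes $q^{\Theta(n)}$ coordinates, and for large alphabets the
exponent is asymptotically that of the whole output space.  Tolerating a small
constant excess error rate does not bring the dimension down to any
quasi-polynomial.  These are worst-case, asymptotic statements, and we have not
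optimized their constants.  They do not restrict autoregressive models, which
implicitly assign a coordinate to every prefix.

Two quantitative questions remain.  For binary strings, the exact dimension
lies between $2^{n/3}-1$ and $2^{n+1}$, and we do not know its exponent.  At
regret floor $n/5000$, we prove no upper bound beyond \eqref{eq:upper}.  In
particular, we do not know whether $\exp(n^{o(1)})$ coordinates suffice.

\appendix

\section{Proofs for exact calibration}

\subsection{Proofs of Lemmas~\ref{lem:flat} and~\ref{lem:ties}}
\label{app:general}

We use the following form of Fenchel duality
\citep[Theorem~16.4]{rockafellar1970convex}.  If finitely many proper convex
functions $f_\omega$ on $\R^d$ have domains whose relative interiors share a
point, then $(\sum_\omega f_\omega)^*(0)$ is the minimum of
$\sum_\omega f_\omega^*(s_\omega)$ subject to $\sum_\omega s_\omega=0$, and the
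minimum is attained.

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $f_\omega=\mu_\omega\psi(x_\omega,\cdot)$ on $\mathcal C$ and
$f_\omega=+\infty$ elsewhere.  These functions have the same domain, and
$v^*=\inf_u\sum_\omega f_\omega(u)$ is finite.  Hence there are vectors
$s_\omega$ with $\sum_\omega s_\omega=0$ and
$\sum_\omega f_\omega^*(s_\omega)=-v^*$.  Put
\[
  g(\omega)=s_\omega/\mu_\omega,
  \qquad
  A_\omega(u)=\ip{g(\omega)}u-f_\omega^*(s_\omega)/\mu_\omega .
\]
Then $\mu[g]=0$, $A_\omega\le\psi(x_\omega,\cdot)$ on $\mathcal C$, and
$\sum_\omega\mu_\omega A_\omega$ is the constant $v^*$.

Take a sequence $(u_t)$ that minimizes the surrogate risk under $\mu$.  Since
$\cY$ is finite, we may pass to a subsequence on which $\pred(u_t)$ is a fixed
report $z$.  If $p[g]=0$, then $\sum_\omega p_\omega A_\omega$ is a constant
$v_p$, and every $u\in\mathcal C$ satisfies
\[
  0\le p[\psi(\cdot,u)]-v_p
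  =\sum_\omega p_\omega\bigl(\psi(x_\omega,u)-A_\omega(u)\bigr)
  \le\Bigl(\max_\omega\frac{p_\omega}{\mu_\omega}\Bigr)
     \bigl(\mu[\psi(\cdot,u)]-v^*\bigr).
\]
So $(u_t)$ is also a minimizing sequence under $p$.  If $\reg(p,z)>\rho$, this
contradicts \eqref{eq:calibration}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Let $p_0$ have Bayes set $Z$, and let $\Omega$ be the disjoint union of its
support and $\cA$.  Let $\mu$ mix $p_0$ with a small positive weight of the
uniform distribution on $\cA$.  The reports in $Z$ remain tied, because the
column sums are equal.  The other reports remain strictly worse if the weight
is small enough.  Thus $\mu$ has Bayes set $Z$.

Apply Lemma~\ref{lem:flat} with $\rho=0$ and $d=\CCdim(L)$.  Its report $z$ lies
in $Z$.  For $z'\in Z$, put $D(\omega)=L(x_\omega,z')-L(x_\omega,z)$, so that
$\mu[D]=0$.  Let $v\in\R^\Omega$ be orthogonal to the constant function and to
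the $d$ coordinates of $g$.  For small $t>0$, both $\mu+tv$ and $\mu-tv$ are
distributions under which $g$ has mean zero.  The report $z$ is optimal under
both, which forces $\ip vD=0$.  Hence $D$ is a constant plus a linear
combination of the coordinates of $g$.  Taking $\mu$-expectations shows that
the constant is zero.  The functions $D$ therefore span at most $d$ dimensions,
and so do their restrictions to $\cA$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:medians}}\label{app:medians}

\begin{proof}
Let $z$ be any string, with $s$ letters in $\Sigma_0$, and align it optimally
with each $w^v$.  Letters in $\Sigma_0$ give at most $\min\{s,|P|\}$ matches in
each alignment.  Every other letter of $z$ is matched in at most one alignment.
Each alignment has at least $(|z|-m)_+$ insertions.  By \eqref{eq:ed},
\[
  \sum_{v=1}^V\bigl(m-\ed(w^v,z)\bigr)
  \le\bigl(|z|-V(|z|-m)_+\bigr)+\bigl(V\min\{s,|P|\}-s\bigr)
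  \le m+(V-1)|P| .
\]
Every $z\in Z$ attains this value through position-by-position alignments.
Conversely, since $V\ge2$, equality forces $|z|=m$ and $s=|P|$.  It also forces
that no alignment has an insertion and that each letter of $z$ is matched in
some alignment.  The alignments are then position-by-position, so $z\in Z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
Step~1 proves \eqref{eq:binary-exact}.  Steps~2--5 prove
\eqref{eq:large-exact}.

\paragraph{Step 1: Binary strings that omit one subsequence.}
Let $m=\lceil n/3\rceil$.  By Lemma~\ref{lem:medians} with $P=\varnothing$, the
uniform distribution on $0^m$ and $1^m$ has Bayes set $Z=\{0,1\}^m$.  For
$a\in Z$, write $\bar a_i=1-a_i$ and define
\[
  x_a=(\bar a_1\bar a_1a_1)\cdots(\bar a_{m-1}\bar a_{m-1}a_{m-1})\,\bar a_m,
  \qquad |x_a|=3m-2\le n .
\]
The greedy embedding of $a$ into $x_a$ uses the last letter of each triple and
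then fails, so $a$ is not a subsequence.  Every other $z\in Z$ is one.  To see
this, let $i$ be the first position where $z$ and $a$ differ, and embed the
earlier letters in the first $i-1$ triples.  If $i=m$, finish with $\bar a_m$.
Otherwise, embed $z_i$ as the first letter of triple $i$, embed $z_{i+1}$ in
the rest of that triple, and use one later triple for each remaining letter.

The distance $\ed(x_a,z)$ is at least $2m-2$, with equality exactly for
subsequences.  Also, $a$ is one substitution away from a subsequence.  Hence
$\ed(x_a,z)=2m-2+\one\{z=a\}$.  This matrix has equal column sums and affine
dimension $2^m-1$, so Lemma~\ref{lem:ties} gives \eqref{eq:binary-exact}.

\paragraph{Step 2: Choose types with few self-matches.}
Now put $m=B\lfloor n/B\rfloor$ and $H=4B$, so that $K=256H^3$.  A
\emph{self-matching} of $\tau\in[K]^m$ is an increasing matching whose pairs
$(i,j)$ satisfy $i\ne j$ and $\tau_i=\tau_j$.  We claim that some $\tau$
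satisfies
\begin{equation}\label{eq:sync}
  \text{no self-matching of size $t\ge1$ lies in an interval of at most $Ht$
  positions.}
\end{equation}
This is the local-lemma argument of \citet{haeupler2021sync}, which we include
for its constants.  Draw $\tau$ uniformly.  For $i,t\in[m]$, let $E_{i,t}$ be
the event that $[i,i+Ht)\cap[m]$ contains a self-matching of size $t$.  An
increasing partial map without fixed points has no cycles, so its $t$
equalities hold with probability $K^{-t}$.  Thus
\[
  \Pr(E_{i,t})\le\binom{Ht}{t}^2K^{-t}\le(\mathrm e^2H^2/K)^t .
\]
Give $E_{i,t}$ the weight $\lambda^t$, where $\lambda=1/(4H)$.  It shares
variables with at most $H(t+s)\le2Hts$ events whose second index is $s$.
Moreover,
\[
  \lambda^t\prod_{s\ge1}(1-\lambda^s)^{2Hts}
  \ge\lambda^t\exp\Bigl(-4Ht\sum_{s\ge1}s\lambda^s\Bigr)
  \ge(\lambda/\mathrm e^2)^t\ge(\mathrm e^2H^2/K)^t,
\]
because $4\mathrm e^4<256$.  So the probability of each event is at most its
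weight times the product of one minus the weights of its neighbors.  By the
Lov\'asz local lemma \citep[Lemma~5.1.1]{alon2016probabilistic}, some $\tau$
avoids all the events.

\paragraph{Step 3: Define the reports and outcomes.}
Let $V=\lfloor q/K\rfloor-1\ge2$, and regard $[K]\times\{0,\ldots,V\}$ as a
subset of $\Sigma$.  Let $P$ be the set of multiples of $B$ in $[m]$.  For
$a\in[V]^{[m]\setminus P}$, set $a_i=0$ on $P$ and let $z_a$ have $i$th letter
$(\tau_i,a_i)$.  Lemma~\ref{lem:medians}, applied to the $V$ constant choices of
$a$, shows that the set $Z$ of all $z_a$ is a Bayes set.

Put $o(i)=i$ for $i\in P$ and $o(i)=i+1$ otherwise.  This map is nondecreasing
and at most two-to-one.  Let the $i$th letter of $x_a$ be the letter of $z_a$ at
position $o(i)$.  Finally, define
\[
  I=\{i\in[m]:i\not\equiv0,1\pmod B\},
  \qquad
  \agr(a,b)=|\{i\in I:a_i=b_i\}| .
\]

\paragraph{Step 4: Compute the distances.}
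We show that
\begin{equation}\label{eq:threshold}
  \ed(x_a,z_b)=m-|P|-(\agr(a,b)-1)_+ .
\end{equation}
The position-by-position alignment has at least $|P|$ matches and no
insertion.  Aligning position $i$ of $x_a$ with position $i+1$ of $z_b$ gives at
least $|P|+\agr(a,b)$ matches and one insertion.  This proves the upper bound.

For the lower bound, take any alignment.  Call a match $(i,j)$ \emph{faithful}
if $o(i)=j$.  Let $j'<j''$ be the positions in $z_b$ of two consecutive faithful
matches, using $0$ and $m+1$ at the ends.  Suppose $u\ge1$ other matches lie
between them.  Each has both $o(i)$ and $j$ in $[j',j'']$, and at least $u/2$ of
them have distinct values $o(i)$.  The corresponding pairs $(o(i),j)$ form a
self-matching of $\tau$.  By \eqref{eq:sync}, $j''-j'+1>2Bu$.  The open interval
$(j',j'')$ thus has at least $Bu$ positions.  At least $u$ of them lie in $P$,
and none of these is faithfully matched.

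It follows that the unfaithful matches, together with the faithful matches
having $j\in P$, number at most $|P|$.  Every remaining match has $j=i+1\in I$
and $a_j=b_j$.  There are at most $\agr(a,b)$ of these, and if there is one,
then the alignment has an insertion.  Equation~\eqref{eq:ed} now gives
\eqref{eq:threshold}.

\paragraph{Step 5: Count dimensions.}
The column sums of \eqref{eq:threshold} do not depend on $b$.  Fix the
coordinates of $a$ and $b$ outside $I$ to obtain a submatrix indexed by
$[V]^I$.  Note that
\[
  (\agr-1)_+=\agr-1+\one\{\agr=0\}.
\]
Let $W\subset\R^V$ be the space of vectors with sum zero.  Since $|I|\ge2$, the
constant matrix and the matrix $\agr$ both vanish on $W^{\otimes I}$.  The
matrix $\one\{\agr=0\}$ is a tensor power of the all-ones matrix minus the
identity, so it acts on $W^{\otimes I}$ as $(-1)^{|I|}$.  Our submatrix is
therefore injective on $W^{\otimes I}$.  Vectors in this space have sum zero,
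so their images are combinations of column differences.  The affine dimension
is thus at least $(V-1)^{|I|}$.  As $|I|=(B-2)\lfloor n/B\rfloor$,
Lemma~\ref{lem:ties} gives \eqref{eq:large-exact}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exponent}}\label{app:exponent}

\begin{proof}
The upper bounds follow from \eqref{eq:upper}.  For the first claim, take $B=3$.
If $q\ge16K^2$, then \eqref{eq:large-exact} is at least
$q^{\lfloor n/3\rfloor/2}$.  Otherwise $q$ is bounded by an absolute constant,
and \eqref{eq:binary-exact} suffices.  For the second claim, fix $B\ge3$ with
$2/B<\eta$.  The logarithm of \eqref{eq:large-exact}, divided by $n\ln q$, tends
to $1-2/B$ as $\min\{n,q\}\to\infty$.
\end{proof}

\section{Proofs for approximate calibration}

\subsection{Proof of Lemma~\ref{lem:planted}}\label{app:planted}

\begin{proof}
Let $d=\CCdim_\rho(L)$, and take $g$ and $z$ from Lemma~\ref{lem:flat}.  Put
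$D_y(\omega)=L(x_\omega,z)-L(x_\omega,y)$.  By \eqref{eq:hidden} and
\eqref{eq:gap},
\begin{equation}\label{eq:Dgap}
  \E\,\nu[D_y]\ge\rho+\gamma\Lambda .
\end{equation}
In particular, $\rho\le\Lambda$.

\paragraph{Step 1: Dominate each loss difference.}
Every distribution $p$ with $p[g]=0$ has $p[D_y]\le\rho$, and $\mu$ is one such
distribution.  Let $\mathcal G$ be the span of the coordinates of $g$.
Linear-programming duality gives $G_y\in\mathcal G$ with $D_y\le\rho+G_y$ on
$\Omega$.  Hence $G_y\ge-2\Lambda$.  Since $\mu[G_y]=0$, we obtain
$\mu[|G_y|]\le4\Lambda$.

\paragraph{Step 2: Truncate a basis.}
Auerbach's lemma states that a finite-dimensional normed space has a basis of
unit vectors whose coefficient functionals have norm one
\citep[Proposition~1.c.3]{lindenstrauss1977classical}.  Let $(f_i)$ be such a
basis of $\mathcal G\subseteq L^1(\mu)$.  It has at most $d$ elements, and the
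coefficients of every $G_y$ are at most $4\Lambda$ in absolute value.  Put
$\theta=\gamma/6$ and $T=\{\omega:\sum_i|f_i(\omega)|\le d/\theta\}$.  Markov's
inequality gives $\mu(T^c)\le\theta$.  Moreover,
\[
  \mu[\one_Tf_i^2]\le d/\theta,
  \qquad
  \mu[\one_TG_y]=-\mu[\one_{T^c}G_y]\le2\Lambda\theta .
\]

\paragraph{Step 3: Average over the planted pair.}
The pointwise inequality $D_y\le\rho+\Lambda\one_{T^c}+\one_TG_y$ yields
\[
  \nu[D_y]\le\rho+\Lambda\nu(T^c)+2\Lambda\theta
  +4\Lambda\sum_i\bigl|\nu[\one_Tf_i]-\mu[\one_Tf_i]\bigr| .
\]
Neither $T$ nor $f_i$ depends on $(\nu,y)$.  Taking expectations and using
\eqref{eq:hidden} and \eqref{eq:Dgap}, we get
\[
  \gamma\le3\theta+4d\sqrt{d/(\theta\Gamma)} .
\]
With $\theta=\gamma/6$, this gives $d^3\ge\gamma^3\Gamma/384$, and hence
$d\ge\gamma\Gamma^{1/3}/8$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:strings}}\label{app:strings}

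\begin{proof}
We describe the protocol, encode its messages as shifts, define the strings,
and then check properties~(ii) and~(iii).

\paragraph{Step 1: Define the rounds.}
Let $\cA_0=\{0,1\}\subset\F$ and $\cB_0=\F$.  For $j\in[h]$, let
$\cA_j=\cB_j=\F^{2^{j-1}}$.  In dimension one, $\ip ab$ is the product $ab$.
Round $j$ has an ordered set $R_j$ of \emph{challenges}, an $\F$-vector space
$W_j$ of \emph{messages}, and a nonzero linear functional
$\phi_j:W_j\to\F$.  Each $r\in R_j$ determines a linear evaluation
$w\mapsto w(r)\in\F$, and it maps $a\in\cA_j$ and $b\in\cB_j$ to
$a[r]\in\cA_{j-1}$ and $b[r]\in\cB_{j-1}$.

For $j\ge2$, let $R_j=\F$ and let $W_j$ be the polynomials of degree at most
two.  Let $\phi_j(w)$ be the sum of the constant and quadratic coefficients.
Split $a=(a',a'')$ and $b=(b',b'')$ into halves, and set $a[r]=a'+ra''$ and
$b[r]=b'+rb''$.

For $j=1$, let $R_1=2^\F$ and $W_1=\F^\F$, and set
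\[
  w(r)=\sum_{i\in r}w_i,\qquad
  \phi_1(w)=\sum_{i\in\F}i\,w_i,\qquad
  a[r]=\one\{a\in r\},\qquad b[r]=b .
\]
Every round has the following two properties.
\begin{enumerate}
  \item[(P1)] For all $a\in\cA_j$ and $b\in\cB_j$, some $w\in W_j$ satisfies
  $\phi_j(w)=\ip ab$ and $w(r)=\ip{a[r]}{b[r]}$ for every $r$.
  \item[(P2)] A nonzero message vanishes on at most a fraction $\theta_j$ of
  $R_j$, where $\theta_1=1/2$ and $\theta_j=2/Q$ for $j\ge2$.
\end{enumerate}
For $j\ge2$, the polynomial $\ip{a'+ra''}{b'+rb''}$ gives (P1), and (P2) is the
bound on the number of roots.  For $j=1$, the vector with entry $b$ in
coordinate $a$ and zeros elsewhere gives (P1).  If $w_i\ne0$, then $w$ cannot
vanish on two sets that differ only in $i$, which gives (P2).

\paragraph{Step 2: List the messages in counter order.}
Fix $j$.  Let $f_1,\ldots,f_t$ be a basis of $\ker\phi_j$, so that $t=2$ for
$j\ge2$ and $t=Q-1$ for $j=1$.  Choose $f_0$ with $\phi_j(f_0)=1$.  Put
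$M=10^5hQ^2$ and $U_j=M^t$.  For $c\in\F$ and an integer $0\le u<U_j$ with
base-$M$ digits $u_1,\ldots,u_t$, define
\[
  \xi_{c,u}=cf_0+\sum_{i=1}^tu_if_i\in W_j ,
  \qquad\text{so that }\phi_j(\xi_{c,u})=c .
\]
Suppose $\phi_j(w)=c-e$.  Write $(c-e)f_0-w=\sum_is_if_i$ with integers
$0\le s_i<Q$, and let $s$ have base-$M$ digits $s_1,\ldots,s_t$.  If every digit
of $u$ is at most $M-Q$, then adding $s$ causes no carry.  In that case,
\begin{equation}\label{eq:shift}
  u+s<U_j
  \qquad\text{and}\qquad
  \xi_{c,u}-\xi_{e,u+s}=w .
\end{equation}
The fraction of indices $u$ that are excluded is at most
$tQ/M\le\delta:=10^{-5}/h$.

\paragraph{Step 3: Define the strings.}
Let $X_0(\alpha,c)$ be the single letter $(\alpha,c)$ and $Y_0(\beta,e)$ the
single letter $(\beta,e)$, both with an empty tag.  Write $r\star S$ for the
string obtained by prepending $r$ to the tag of every letter of $S$.  With
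products denoting concatenation, define
\[
  X_j(a,c)=\prod_{u=0}^{U_j-1}\prod_{r\in R_j}
     r\star X_{j-1}\bigl(a[r],\xi_{c,u}(r)\bigr),
  \qquad
  Y_j(b,e)=\prod_{u=0}^{U_j-1}\prod_{r\in R_j}
     r\star Y_{j-1}\bigl(b[r],\xi_{e,u}(r)\bigr).
\]
We call the factor indexed by $u$ a \emph{block} and the factor indexed by
$(u,r)$ a \emph{sub-block}.  Both strings have length
$N_j=\prod_{i\le j}U_i|R_i|$.  Set $X=X_h$, $Y=Y_h$ and $N=N_h$.  Then
$N\ge U_1|\Pi|\ge2Q|\Pi|$.  For large $h$ we have $M\le h^4$, so
\[
  N=2^QM^{Q-1}(QM^2)^{h-1}\le M^{2Q+3h}\le h^{140h}.
\]
Every tag $\pi=(r_h,\ldots,r_1)$ occurs $\prod_jU_j$ times.  Its bit is
$\alpha_a(\pi)=a[r_h]\cdots[r_1]$.  The map $a\mapsto a[r_h]\cdots[r_2]\in\F$ is
linear and surjective.  For uniform $a$, its value therefore lies in $r_1$ with
probability $|r_1|/Q$.  This proves~(i).

\paragraph{Step 4: Align a true claim.}
We prove by induction that~(ii) holds at level $j$ with a matching of size at
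least $(1-\delta)^jN_j$.  At level $0$, the hypothesis $c=e+\alpha\beta$ is the
required form of the pair.  At level $j\ge1$, take $w$ from (P1).  Then
$\phi_j(w)=c-e$, so Step~2 provides a shift $s$.  For every $u$ that is not
excluded and every $r$, Equation~\eqref{eq:shift} gives
\[
  \xi_{c,u}(r)=\xi_{e,u+s}(r)+\ip{a[r]}{b[r]} .
\]
Match sub-block $(u,r)$ of $X_j(a,c)$ with sub-block $(u+s,r)$ of $Y_j(b,e)$
using the induction hypothesis.  The union of these matchings is increasing
and has the claimed size.  Since $(1-\delta)^h\ge1-10^{-5}$, this proves~(ii).

\paragraph{Step 5: Separate two different claims.}
Let $\lambda_j$ be the maximum of $\lcs(X_j(a,c),X_j(a,c'))/N_j$ over $a$ and
$c\ne c'$.  Thus $\lambda_0=0$.  Fix $j\ge1$, write $R=|R_j|\ge Q$, and list the
matches of a common subsequence in order.  Matched letters have equal tags.
Each match therefore joins sub-blocks $(u,r)$ and $(u',r)$ with the same $r$,
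and we label it by $(u,u',r)$.

Cut the list wherever both $u$ and $u'$ increase from one match to the next,
and call the pieces \emph{runs}.  Different runs touch disjoint sets of blocks.
Within a run, consecutive matches share a block in at least one string, so $r$
never decreases.  Consider a run that touches $v$ blocks, counted over both
strings.

If $v=2$, then $u$ and $u'$ are fixed.  The message $\xi_{c,u}-\xi_{c',u'}$ is
nonzero, since $\phi_j$ maps it to $c-c'$.  By (P2), the two sub-blocks with
challenge $r$ carry different claims for at least a fraction $1-\theta_j$ of the
challenges.  They always carry the same vector $a[r]$.  The run therefore has
at most $(\theta_j+(1-\theta_j)\lambda_{j-1})RN_{j-1}$ matches.

If $v\ge3$, then along the run the pair $(u,u')$ changes at most $v-2$ times,
and $r$ changes at most $R-1$ times.  The run has at most
$R+v-2\le v(R+1)/3$ labels, and each label accounts for at most $N_{j-1}$
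matches.

There are $2U_j$ blocks in total, and $N_j=U_jRN_{j-1}$.  Summing over the runs
gives
\[
  \lambda_j\le\max\Bigl\{\theta_j+(1-\theta_j)\lambda_{j-1},\
      \tfrac23\bigl(1+\tfrac1Q\bigr)\Bigr\}.
\]
For $j=1$, this yields $1-\lambda_1\ge\frac13(1-2/Q)$.  By induction,
$1-\lambda_j\ge\frac13(1-2/Q)^j$.  Since $Q\ge8h$, we conclude that
$1-\lambda_h\ge\frac13(1-2h/Q)\ge\frac14$.  This proves~(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Both cases use a standard counting fact.  Let $X$ and $X'$ have length $N$, and
expand each of their letters into a group of $\ell$ positions.  Given an
increasing matching of the expanded positions, call two groups \emph{linked} if
some pair of the matching joins them.  Then:
\begin{equation}\label{eq:groups}
  \begin{gathered}
  \text{at most $2N$ pairs of groups are linked, and}\\
  \text{at most $\ell\cdot\lcs(X,X')$ pairs of the matching join groups with
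  equal letters.}
  \end{gathered}
\end{equation}
Indeed, the linked pairs form a chain in $[N]^2$, which gives the first claim.
Consider the bipartite graph of linked pairs with equal letters.  Any set of
vertex-disjoint edges in it is a common subsequence of $X$ and $X'$.  By
K\H{o}nig's theorem, the graph has a vertex cover of size at most $\lcs(X,X')$.
Each group in the cover has $\ell$ positions, which gives the second claim.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Throughout, $n$ is sufficiently large.  Put
$h=\lfloor\ln n/(300\ln\ln n)\rfloor$, choose a prime $Q\in[8h,16h]$ by
Bertrand's postulate, and apply Lemma~\ref{lem:strings}.  Then
$N\le h^{140h}\le n^{7/15}$.

\paragraph{Step 1: Choose the distributions.}
In each case we will define outcomes $x_{a,c,\sigma}$ and reports $y_{b,e}$,
where $\sigma$ ranges over a finite set of fillers.  Let $\mu$ be uniform on
the triples $(a,c,\sigma)$.  Let $\nu_{b,e}$ draw $a$ and $\sigma$ uniformly and
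independently, and set $c=e+\ip ab$.  The planted pair is
$(\nu_{b,e},y_{b,e})$ with $(b,e)$ uniform.

Given $f$, let $\bar f(a,c)$ be its average over $\sigma$.  Then
\[
  \nu_{b,e}[f]=Q^{-k}\sum_{a\in\F^k}\bar f\bigl(a,e+\ip ab\bigr).
\]
As $(b,e)$ varies, the values $e+\ip ab$ are uniform and pairwise independent.
So this average has mean $\mu[f]$ and variance at most $Q^{-k}\mu[f^2]$.  Thus
\eqref{eq:hidden} holds with $\Gamma=Q^k\ge8^k$.

It now suffices to verify \eqref{eq:gap} with $\Lambda=n$ and an absolute
constant $\gamma>0$.  Lemma~\ref{lem:planted} then gives
$\CCdim_\rho(\Led)\ge\gamma2^k/8$, where
\[
  k=2^{h-1}\ge\tfrac14\,n^{\ln2/(300\ln\ln n)} .
\]
Since $\ln2/300>1/500$, this implies \eqref{eq:main}.  Steps~2--4 treat
case~(a), and Step~5 treats case~(b).

\paragraph{Step 2: Encode the letters in binary.}
Let $\ell$ be the largest multiple of $16$ with $65N\ell\le n$, and put
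$T=N\ell$.  Then $T\ge n/66$ and $\ell\ge\sqrt n$.  Let $\mathcal K$ be the set
of the $6435$ binary words of length $15$ with exactly seven ones, regarded as
an alphabet.  Two independent uniform elements of $\mathcal K^\ell$ have a
common subsequence of length $\ell/16$ with probability at most
\[
  \binom{\ell}{\ell/16}^2\,6435^{-\ell/16}
  \le\bigl((16\mathrm e)^2/6435\bigr)^{\ell/16}\le2^{-\ell/16}.
\]
Since $|\Pi|+Q\le N$, a union bound gives a code
$C:\Pi\sqcup\F\to\mathcal K^\ell$ such that
\begin{equation}\label{eq:code}
  \lcs(C(s),C(s'))\le\ell/16\qquad\text{whenever }s\ne s' .
\end{equation}
For three binary words of length $15$, define the $65$-bit \emph{cell}
\[
  \cell(w,w_0,w_1)=1^{16}\,0\,w\,0\,w_0\,0\,w_1\,0 .
\]
To obtain $y_{b,e}$, replace each letter $(\pi,\beta,v)$ of $Y(b,e)$ by the
$\ell$ cells
\[
  \cell\bigl(C(\pi)_i,\,C(v)_i,\,C(v+\beta)_i\bigr),\qquad i=1,\ldots,\ell .
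\]
To obtain $x_{a,c,\sigma}$ for $\sigma\in\{0,1\}$, replace each letter
$(\pi,\alpha,v)$ of $X(a,c)$ by the $\ell$ cells
\[
  \cell\bigl(C(\pi)_i,\,C(v)_i,\,\sigma^{15}\bigr)\ \text{ if }\alpha=0,
  \qquad
  \cell\bigl(C(\pi)_i,\,\sigma^{15},\,C(v)_i\bigr)\ \text{ if }\alpha=1 .
\]
Each of these strings has $T$ cells and length $65T\le n$.

\paragraph{Step 3: Bound the risk of the planted report.}
Let $c=e+\ip ab$, and use the matching from Lemma~\ref{lem:strings}(ii).  For a
matched pair of letters, corresponding cells differ only in the filled slot.
They differ there in seven bits if $\sigma=0$ and in eight bits if $\sigma=1$.
Deleting and inserting the cells of the unmatched letters costs at most
$2\cdot10^{-5}\cdot65T$.  Hence
\begin{equation}\label{eq:planted-risk}
  \nu_{b,e}[\ed(\cdot,y_{b,e})]\le(7.5+0.0013)\,T .
\end{equation}

\paragraph{Step 4: Bound the risk of every report under $\mu$.}
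Let $c\ne c'$, $x=x_{a,c,0}$ and $x'=x_{a,c',1}$.  We claim that
\begin{equation}\label{eq:far}
  \ed(x,x')\ge15T+T/16 .
\end{equation}
For a binary string, let $\Phi$ be half the number of ones minus half the number
of zeros.  Every cell of $x'$ has $15$ more ones than every cell of $x$, so
$\Phi(x')-\Phi(x)=15T$.  Fix an optimal alignment of $x$ with $x'$.  Call a
column \emph{bad} if it contains a gap or changes a $1$ into a $0$.  A column
that is not bad costs exactly its contribution to $\Phi(x')-\Phi(x)$.  A bad
column costs one and contributes at most $1/2$.  Therefore
\begin{equation}\label{eq:potential}
  \ed(x,x')\ge15T+\tfrac12\,\#\{\text{bad columns}\}.
\end{equation}

Call a cell of $x$ \emph{intact} if no bad column occurs from its first bit to
its last bit, inclusive.  An intact cell is aligned with $65$ consecutive bits
of $x'$ that dominate it coordinatewise.  In $x'$, the word $1^{16}$ occurs only
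at the start of a cell.  So these $65$ bits form a cell of $x'$, and the intact
cells define an increasing matching of cells.

We apply \eqref{eq:groups} to this matching.  Consider two linked groups that
encode different letters $(\pi,\alpha,v)$ and $(\pi',\alpha',v')$.  A word of
$\mathcal K$ dominates another only if the two are equal.  If $\pi\ne\pi'$, the
matched cells therefore give a common subsequence of $C(\pi)$ and $C(\pi')$.  If
$\pi=\pi'$, then $\alpha=\alpha'=\alpha_a(\pi)$ and so $v\ne v'$.  The two
values occupy the same slot, and the matched cells give a common subsequence
of $C(v)$ and $C(v')$.  In both cases, \eqref{eq:code} allows at most $\ell/16$
matched cells.  By \eqref{eq:groups} and Lemma~\ref{lem:strings}(iii), the
number of intact cells is at most
\[
  2N\cdot\frac\ell{16}+\ell\cdot\frac{3N}4=\frac{7T}8 .
\]
Each of the other cells has its own bad column.  Thus \eqref{eq:potential}
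gives \eqref{eq:far}.

Now let $z\in\cY$ be arbitrary, and not necessarily binary.  With $a$ and $c$
uniform, the triangle inequality and \eqref{eq:far} give
\[
  \mu[\ed(\cdot,z)]
  =\tfrac12\,\E_{a,c}\bigl[\ed(x_{a,c,0},z)+\ed(x_{a,c+1,1},z)\bigr]
  \ge\bigl(7.5+\tfrac1{32}\bigr)T .
\]
This exceeds \eqref{eq:planted-risk} by at least $0.0299\,T\ge n/2500$.  So
\eqref{eq:gap} holds with $\rho=n/5000$ and $\gamma=1/5000$.

\paragraph{Step 5: Use a large alphabet.}
Suppose $q\ge\sqrt n$.  Since $2Q|\Pi|+1000\le\sqrt n$, we may assume that
$\Sigma$ contains $\Pi\times\{0,1\}\times\F$ and $1000$ further letters, which
serve as the fillers $\sigma$.  Redefine $\ell=\lfloor n/(2N)\rfloor$ and
$T=N\ell$, so that $2T\le n$ and $2T=(1-o(1))n$.

To obtain $y_{b,e}$, replace each letter $(\pi,\beta,v)$ of $Y(b,e)$ by
$(\pi,0,v)^\ell(\pi,1,v+\beta)^\ell$.  To obtain $x_{a,c,\sigma}$, replace each
letter $(\pi,0,v)$ of $X(a,c)$ by $(\pi,0,v)^\ell\sigma^\ell$, and each letter
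$(\pi,1,v)$ by $\sigma^\ell(\pi,1,v)^\ell$.  These strings have length $2T$.  If
$c=e+\ip ab$, then Lemma~\ref{lem:strings}(ii) gives
\begin{equation}\label{eq:large-planted}
  \lcs(x_{a,c,\sigma},y_{b,e})\ge(1-10^{-5})T,
  \qquad
  \ed(x_{a,c,\sigma},y_{b,e})\le(1+4\cdot10^{-5})T .
\end{equation}

Call a tag \emph{balanced} if its last coordinate $S$ satisfies
$0.49\le|S|/Q\le0.51$.  As $Q\to\infty$, all but an $o(1)$ fraction of the
subsets of $\F$ have this property.  By Lemma~\ref{lem:strings}(i), each outcome
has only $o(n)$ letters with unbalanced tags.

Fix $z\in\cY$.  Let $J_a$ be the set of positions of $z$ that hold a letter of
the form $(\pi,\alpha_a(\pi),v)$ with $\pi$ balanced.  By
Lemma~\ref{lem:strings}(i), $\E_a|J_a|\le0.51|z|$.  Let $\tilde x_{a,c}$ be
$X(a,c)$ with every letter repeated $\ell$ times.  Let $S_{a,c}\subseteq J_a$ be
a largest set of positions on which $z$ spells a subsequence of
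$\tilde x_{a,c}$.  Splitting a common subsequence into fillers, letters with
unbalanced tags, and the remaining letters gives
\[
  \lcs(x_{a,c,\sigma},z)\le|\{i:z_i=\sigma\}|+o(n)+|S_{a,c}| .
\]
For $c\ne c'$, the positions in $S_{a,c}\cap S_{a,c'}$ spell a common
subsequence of $\tilde x_{a,c}$ and $\tilde x_{a,c'}$.  By \eqref{eq:groups} and
Lemma~\ref{lem:strings}(iii), there are at most $3T/4$ of them.  Also
$|S_{a,c}|\le T$.  For independent uniform $c$ and $c'$, the Cauchy--Schwarz
inequality gives
\[
  \bigl(\E_c|S_{a,c}|\bigr)^2
  \le|J_a|\,\E_{c,c'}|S_{a,c}\cap S_{a,c'}|
  \le|J_a|\Bigl(\frac34+\frac1Q\Bigr)T .
\]
Take square roots and average over $a$ using Jensen's inequality.  Since
$\sqrt{0.51\cdot3/8}<0.4374$, we obtain, uniformly in $z$,
\begin{equation}\label{eq:lcs-bound}
  \mu[\lcs(\cdot,z)]\le\frac{|z|}{1000}+0.4374\sqrt{2T|z|}+o(n).
\end{equation}
The right-hand side is at most $0.439\,n$, so
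$\mu[\ed(\cdot,z)]\ge2T-0.439\,n$.  This exceeds the distance bound in
\eqref{eq:large-planted} by at least $0.06\,n$.  So \eqref{eq:gap} holds with
$\rho=n/20$ and $\gamma=1/100$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:embed} and Remark~\ref{rem:rouge}}
\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:embed}]
Let $\psi(x,u)=\|u-f(x)\|_2^2$, and let $\pred(u)$ minimize $\ip u{g(z)}$ over
$z$.  Under $p$, the excess surrogate risk is $\|u-p[f]\|_2^2$.  When this is
small enough, $\pred(u)$ minimizes $\ip{p[f]}{g(z)}$, because $\cY$ is finite.
Its regret is then at most $2n/10^4$.  The surrogate is thus
$(n/5000)$-calibrated, and Theorem~\ref{thm:approx}(a) applies.

Now take a protocol that uses $t$ bits.  Repeat it a constant number of times,
and announce the median estimate, clipped to $[0,n]$.  This uses $O(t+\ln n)$
bits and reduces the failure probability to $1/40000$.  As in
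\citet{newman1991private}, Hoeffding's inequality and a union bound over the
$2^{O(n)}$ inputs give $O(n)$ settings of the coins such that, on every input,
at most a fraction $2/40000$ of them fail.  For a fixed setting, the output is
constant on each of $2^{O(t+\ln n)}$ rectangles that partition
$\cY\times\cY$.  The average of the output matrices therefore has rank
$2^{O(t+\ln n)}$.  It is entrywise within $3n/40000\le n/10^4$ of $\Led$.  The
first claim now gives $t=n^{\Omega(1/\ln\ln n)}$.
\end{proof}

\begin{proof}[Verification of Remark~\ref{rem:rouge}]
Use the strings from Step~5 of Appendix~\ref{app:approx}.  By
\eqref{eq:large-planted}, the planted report scores at least $0.49999$ under
$\nu_{b,e}$.  All outcomes have length $2T$, and $2\sqrt{2T|z|}\le2T+|z|$.  By
\eqref{eq:lcs-bound}, every report has expected score at most
$0.002+0.4374+o(1)$ under $\mu$.  The gap is at least $0.06$ for large $n$.
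Lemma~\ref{lem:planted} applies with $\Lambda=1$, $\rho=1/20$ and
$\gamma=1/100$, and the estimate in Step~1 of Appendix~\ref{app:approx} gives
the bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aaronson and Wigderson(2009)]{aaronson2009algebrization}
Scott Aaronson and Avi Wigderson.
\newblock Algebrization: A new barrier in complexity theory.
\newblock \emph{ACM Transactions on Computation Theory}, 1(1), 2009.

\bibitem[Abboud et~al.(2017)]{abboud2017distributed}
Amir Abboud, Aviad Rubinstein, and Ryan Williams.
\newblock Distributed PCP theorems for hardness of approximation in P.
\newblock In \emph{IEEE Symposium on Foundations of Computer Science}, 2017.

\bibitem[Alon and Spencer(2016)]{alon2016probabilistic}
Noga Alon and Joel~H. Spencer.
\newblock \emph{The Probabilistic Method}.
\newblock Wiley, fourth edition, 2016.

\bibitem[Andoni and Krauthgamer(2010)]{andoni2010hardness}
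Alexandr Andoni and Robert Krauthgamer.
\newblock The computational hardness of estimating edit distance.
\newblock \emph{SIAM Journal on Computing}, 39(6), 2010.

\bibitem[Andoni et~al.(2010a)]{andoni2010poincare}
Alexandr Andoni, T.~S. Jayram, and Mihai P\u{a}tra\c{s}cu.
\newblock Lower bounds for edit distance and product metrics via
  Poincar\'e-type inequalities.
\newblock In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2010a.

\bibitem[Andoni et~al.(2010b)]{andoni2010polylog}
Alexandr Andoni, Robert Krauthgamer, and Krzysztof Onak.
\newblock Polylogarithmic approximation for edit distance and the asymmetric
  query complexity.
\newblock In \emph{IEEE Symposium on Foundations of Computer Science}, 2010b.

\bibitem[Bhattacharya et~al.(2025)]{bhattacharya2025isometric}
Sudatta Bhattacharya, Sanjana Dey, Elazar Goldenberg, Mursalin Habib, Bernhard
  Haeupler, Karthik~C.~S., and Michal Kouck\'y.
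\newblock Constant rate isometric embeddings of Hamming metric into edit metric.
\newblock arXiv preprint, 2025.

\bibitem[Chen et~al.(2019)]{chen2019fine}
Lijie Chen, Shafi Goldwasser, Kaifeng Lyu, Guy~N. Rothblum, and Aviad
  Rubinstein.
\newblock Fine-grained complexity meets IP = PSPACE.
\newblock In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2019.

\bibitem[Ciliberto et~al.(2016)]{ciliberto2016consistent}
Carlo Ciliberto, Lorenzo Rosasco, and Alessandro Rudi.
\newblock A consistent regularization approach for structured prediction.
\newblock In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem[Cortes et~al.(2018)]{cortes2018efficient}
Corinna Cortes, Vitaly Kuznetsov, Mehryar Mohri, Dmitry Storcheus, and Scott
  Yang.
\newblock Efficient gradient computation for structured output learning with
  rational and tropical losses.
\newblock In \emph{Advances in Neural Information Processing Systems 31}, 2018.

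\bibitem[de~la Higuera and Casacuberta(2000)]{higuera2000median}
Colin de~la Higuera and Francisco Casacuberta.
\newblock Topology of strings: Median string is NP-complete.
\newblock \emph{Theoretical Computer Science}, 230:39--48, 2000.

\bibitem[Feldman et~al.(2017)]{feldman2017sq}
Vitaly Feldman, Crist\'obal Guzm\'an, and Santosh Vempala.
\newblock Statistical query algorithms for mean vector estimation and
  stochastic convex optimization.
\newblock In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2017.

\bibitem[Finocchiaro et~al.(2021)]{finocchiaro2021lower}
Jessica Finocchiaro, Rafael Frongillo, and Bo Waggoner.
\newblock Unifying lower bounds on prediction dimension of convex surrogates.
\newblock In \emph{Advances in Neural Information Processing Systems 34}, 2021.

\bibitem[Goel and Byrne(2000)]{goel2000mbr}
Vaibhava Goel and William~J. Byrne.
\newblock Minimum Bayes-risk automatic speech recognition.
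\newblock \emph{Computer Speech and Language}, 14(2):115--135, 2000.

\bibitem[Haeupler and Shahrasbi(2021)]{haeupler2021sync}
Bernhard Haeupler and Amirbehshad Shahrasbi.
\newblock Synchronization strings: Codes for insertions and deletions
  approaching the Singleton bound.
\newblock \emph{Journal of the ACM}, 68(5), 2021.

\bibitem[Lin(2004)]{lin2004rouge}
Chin-Yew Lin.
\newblock ROUGE: A package for automatic evaluation of summaries.
\newblock In \emph{Text Summarization Branches Out}, pages 74--81, 2004.

\bibitem[Lindenstrauss and Tzafriri(1977)]{lindenstrauss1977classical}
Joram Lindenstrauss and Lior Tzafriri.
\newblock \emph{Classical Banach Spaces I}.
\newblock Springer, 1977.

\bibitem[Lund et~al.(1992)]{lund1992algebraic}
Carsten Lund, Lance Fortnow, Howard Karloff, and Noam Nisan.
\newblock Algebraic methods for interactive proof systems.
\newblock \emph{Journal of the ACM}, 39(4):859--868, 1992.

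\bibitem[Mao et~al.(2023)]{mao2023structured}
Anqi Mao, Mehryar Mohri, and Yutao Zhong.
\newblock Structured prediction with stronger consistency guarantees.
\newblock In \emph{Advances in Neural Information Processing Systems 36}, 2023.

\bibitem[Newman(1991)]{newman1991private}
Ilan Newman.
\newblock Private vs.\ common random bits in communication complexity.
\newblock \emph{Information Processing Letters}, 39(2):67--71, 1991.

\bibitem[Nueve et~al.(2024)]{nueve2024trading}
Enrique Nueve, Bo Waggoner, Dhamma Kimpara, and Jessie Finocchiaro.
\newblock Trading off consistency and dimensionality of convex surrogates for
  the mode.
\newblock arXiv:2402.10818, 2024.

\bibitem[Osokin et~al.(2017)]{osokin2017structured}
Anton Osokin, Francis Bach, and Simon Lacoste-Julien.
\newblock On structured prediction theory with calibrated convex surrogate
  losses.
\newblock In \emph{Advances in Neural Information Processing Systems 30}, 2017.

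\bibitem[Ramaswamy and Agarwal(2016)]{ramaswamy2016ccdim}
Harish~G. Ramaswamy and Shivani Agarwal.
\newblock Convex calibration dimension for multiclass loss matrices.
\newblock \emph{Journal of Machine Learning Research}, 17(14):1--45, 2016.

\bibitem[Rockafellar(1970)]{rockafellar1970convex}
R.~Tyrrell Rockafellar.
\newblock \emph{Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem[Struminsky et~al.(2018)]{struminsky2018quantifying}
Kirill Struminsky, Simon Lacoste-Julien, and Anton Osokin.
\newblock Quantifying learning guarantees for convex but inconsistent
  surrogates.
\newblock In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem[Zhang(2026a)]{zhang2026f1}
Mingyuan Zhang.
\newblock Exact rank and convex calibration dimension lower bounds for the
  multi-label $F_1$ loss.
\newblock arXiv:2608.08399, 2026a.

\bibitem[Zhang(2026b)]{zhang2026jaccard}
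Mingyuan Zhang.
\newblock Exponential convex calibration dimension for the multi-label Jaccard
  measure.
\newblock arXiv:2608.13549, 2026b.

\bibitem[Zhang et~al.(2020)]{zhang2020convex}
Mingyuan Zhang, Harish~G. Ramaswamy, and Shivani Agarwal.
\newblock Convex calibrated surrogates for the multi-label F-measure.
\newblock In \emph{International Conference on Machine Learning}, 2020.

\end{thebibliography}
\end{document}
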